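# Learning Weak Deterministic Büchi Automata with Queries of Optimal Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the queries of an efficient Angluin-style learner for weak deterministic Büchi automata (wDBAs) have to be. Given counterexamples of linear length, which always exist, an $n$-state DFA can be learned with queries of size $O(n)$. For wDBAs, we show that the answer is $\Theta(n^2)$. Over two letters, a learner whose queries have size at most $n^2/40$ needs $2^{\Omega(n/\log n)}$ of them. Conversely, we reduce the length of the membership queries from cubic, in the best previous algorithm, to quadratic, while matching its number of queries in expectation.

## 1 Introduction

In Angluin's model of learning [2], a learner identifies an unknown language by putting questions to a teacher. A membership query reveals the status of one word. An equivalence query submits a conjectured automaton, which is either approved or refuted by a counterexample (CEX). Algorithms are usually compared by their number of queries. When membership queries are executed on a system, however, every letter has a cost, so their length matters too [8].

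On infinite words, the closest relatives of DFAs are the weak deterministic Büchi automata (wDBAs). They are used in decision procedures for arithmetic [6] and in synthesis [7], and their minimisation reduces to that of DFAs [11]. Maler and Pnueli [13] showed how to learn them in polynomial time from queries on words $uv^\omega$. Recently, Alluwaym, Li, Schewe and Tang [1] lowered the cost to $n$ equivalence queries and $O(|\Sigma|n^2+n\log\ell)$ membership queries, for $n$ states and CEXs of length at most $\ell$. These are the bounds of Rivest and Schapire for DFAs [17]. By this measure, infinite words come for free.

The queries themselves are quite different. Those for DFAs have length $O(n+\ell)$. The algorithm of [1] resolves a conflict between an accepting loop $x$ and a rejecting loop $y$ by querying words $u(y^kx^k)^h$, where both $h$ and $k$ may grow to $n$. Its analysis bounds their length by $O(n^3+n^2\ell)$. We ask how much of this pumping is necessary.

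We show that one of the two nested exponents can be saved and the other cannot. Two wDBAs that differ always differ on a word $uv^\omega$ with $|uv|$ linear in their sizes, and we call a teacher *concise* if it returns such CEXs.

- **Upper bound.** Membership queries of length $O(n^2+n\ell)$ suffice, with the query counts of [1] in expectation (Theorem 6). For a concise teacher, the length is $O(n^2)$. The idea is that a run which survives many alternations between $x$ and $y$ must pass through small components, and these supply shorter loops.
- **Matching lower bound.** Against a concise teacher, every learner needs a query of size $\Omega(n^2)$ or $2^{\Omega(n/\log n)}$ queries (Theorem 8). This holds for randomised learners with unlimited computing power.
- **Extensions.** The term $n\ell$ is necessary up to a factor $\log\ell$, already for reachability languages (Theorem 9). Under a standard cryptographic assumption, membership queries of length $n^{2-\epsilon}$ do not suffice for any polynomial-time learner, however large its conjectures are (Theorem 10).

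**Related work.** Our learner keeps the architecture of [1], including its loop words and its valid CEXs, and replaces the conflict resolution. Alternating between two pumped loops goes back to [13], whose conflict resolution was adapted to don't care words in [12]. We use the binary search of [17] and a form of the semantic suffix-closedness of [18].

Lower bounds for DFA learning [5, 10] concern the number of queries. We know of no earlier superlinear bound on their length for wDBAs. Our adversary follows the pattern of Angluin's approximate fingerprints [3]. Its automaton combines Moore's combination locks [14] with fingerprinting modulo a random prime [9]. Theorem 10 also uses the idea of Pitt and Warmuth [16] that an automaton can evaluate a branching program on repeated copies of its input. Cryptographic limits on membership queries for other classes appear in [4].

## 2 Preliminaries

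We fix a finite alphabet $\Sigma$. For a word $w$, we write $w[i..j]$ for the factor at positions $i,\dots,j-1$ and $w[i..]$ for the suffix from position $i$. A *lasso* is a pair $(u,v)\in\Sigma^*\times\Sigma^+$. It denotes $uv^\omega$, its *period* is $v$, and its *length* is $|u|+|v|$.

**Automata.** A transition system (TS) $\mathcal T=(Q,q_0,\delta)$ is deterministic and complete, and $\mathcal T(u)$ stands for $\delta(q_0,u)$. An SCC is a maximal strongly connected set of states. It is *non-trivial* if it contains a cycle. A wDBA $\mathcal B$ is a TS whose SCCs are labelled $\top$ (accepting) or $\bot$ (rejecting), and $|\mathcal B|$ is its number of states. Its verdict on an infinite word is the label of the SCC in which the run eventually stays.

If there are at most $k$ states, two of $\delta(q,v^0),\dots,\delta(q,v^k)$ coincide. Hence $\delta(q,v^k)$ lies on a cycle labelled by a power of $v$, which gives the following.

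**Lemma 1.** *In a wDBA with at most $k$ states, the run on $v^\omega$ from $\delta(q,v^k)$ stays in one SCC. The label of this SCC is the verdict on $v^\omega$ from $q$.*

**Queries.** Let $L$ be the target language and $\mathcal D$ its minimal wDBA. The membership query $\mathsf{MQ}(u,v)$ returns $\top$ if $uv^\omega\in L$ and $\bot$ otherwise. An equivalence query for a wDBA $\mathcal B$ returns either "yes", in which case the learner *succeeds*, or a lasso on which $\mathcal B$ and $\mathcal D$ disagree. The *size* of a query is the length of its lasso or the number of states of its conjecture.

## 3 Separating wDBAs using short lassos

The product construction yields CEXs of quadratic length, which is the bound used in [1]. We first check that linear length suffices, so that long queries cannot be blamed on long CEXs.

Consider the disjoint union of two inequivalent wDBAs, with $k$ states in total. In every non-trivial SCC $C$, choose a state $q_C$ and the label $v_C$ of a simple cycle at $q_C$. Write $p\approx_i q$ if $p$ and $q$ agree on all words $uv_C^\omega$ with $|u|\le i$, for all $C$. Then $p\approx_{i+1}q$ holds iff $p\approx_0q$ and $\delta(p,\sigma)\approx_i\delta(q,\sigma)$ for all letters $\sigma$. As in Moore's argument [14], the sequence has stabilised by $i=k$, and ${\approx}={\approx_k}$ is preserved by transitions.

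Suppose the two initial states are related by $\approx$. On some word, one run ends in an accepting SCC $C$ and the other in a rejecting SCC $C'$. The runs are related at every step, so some state of $C$ is related to some state of $C'$. Hence there are words $c,c'$ with $\delta(q_C,c)\approx q_{C'}$ and $\delta(q_{C'},c')\approx q_C$.

Now read $(v_C^k\,c\,v_{C'}^k\,c')^\omega$ from $q_C$. Each factor $v_C^k$ starts in a state related to $q_C$, which therefore accepts $v_C^\omega$. By Lemma 1, the factor ends in an accepting SCC. Likewise, each factor $v_{C'}^k$ ends in a rejecting SCC. But a run cannot change its SCC infinitely often. So the initial states are not related, and we obtain:

**Lemma 2.** *Inequivalent wDBAs $\mathcal B$ and $\mathcal D$ disagree on a lasso of length at most $2(|\mathcal B|+|\mathcal D|)$.*

**Definition 1.** A teacher is *concise* if every CEX it returns for a conjecture $\mathcal B$ has length at most $2(|\mathcal B|+|\mathcal D|)$.

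By Lemma 2, the lassos of length at most $4n$ determine a target among all wDBAs with at most $n$ states. Over a fixed alphabet, $2^{O(n)}$ queries of linear size are thus enough. Our question concerns efficient learners.

## 4 Our wDBA learning algorithm

In this section, $n=|\mathcal D|$ is unknown to the learner, the teacher is arbitrary, and $\ell$ bounds the length of its CEXs.

The learner maintains a TS (Section 4.1), labels its SCCs, and submits the result. A CEX either refines the TS directly or produces a conflict (Section 4.2). A conflict is turned into a refinement by repeatedly shortening its loops (Section 4.3). All answers are cached.

### 4.1 The TS learner

We keep a prefix-closed set $S$ of words and a set $E$ of lassos, called *experiments*. Initially $S=\{\varepsilon\}$ and $E=\emptyset$. The *row* of a word $w$ is $(\mathsf{MQ}(we,v))_{(e,v)\in E}$. The words of $S$ have distinct rows, so $|S|\le n$, and they are shorter than $n$.

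Whenever some $s\sigma\in S\Sigma$ has a new row, we add it to $S$. Once there is no such word, we obtain a TS $\mathcal T$ on $S$ in which the $\sigma$-successor of $s$ is the state with the row of $s\sigma$. Prefix-closure gives $\mathcal T(s)=s$ for all $s\in S$.

**Definition 2** (called a valid CEX in [1]). A lasso $(w,v)$ is a *witness* if $\mathsf{MQ}(w,v)\ne\mathsf{MQ}(\mathcal T(w),v)$.

**Refinement.** Given a witness, let $\beta_i=\mathsf{MQ}(\mathcal T(w[0..i])\,w[i..],v)$. Since $\beta_0\neq\beta_{|w|}$, binary search finds an $i$ with $\beta_i\ne\beta_{i+1}$. We add $(w[i+1..],v)$ to $E$. This experiment separates $\mathcal T(w[0..i])\,w[i]$ from the only state that shared its row, so $S$ grows. In particular, $|E|<n$ at all times.

**Stabilisation.** We call $\mathcal T$ *stable* if no lasso $(se,v)$ with $s\in S$ and $(e,v)\in E$ is a witness. After each refinement, we continue to refine with such witnesses until $\mathcal T$ is stable. For them, $\beta_0=\dots=\beta_{|s|}$, so the new experiment consists of a suffix of $e$ and the period $v$. Stabilisation therefore never creates longer experiments. Checking stability needs only the rows and the values $\mathsf{MQ}(s,v)$ for $s\in S$ and periods $v$ in $E$.

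Let $\mathcal T$ be stable, and let $(e,v)\in E$ separate the rows of $s$ and $s'$. Then $\mathsf{MQ}(\mathcal T(se),v)\ne\mathsf{MQ}(\mathcal T(s'e),v)$. So $s$ and $s'$ are inequivalent in the DFA on $\mathcal T$ with final states $\{t\in S\mid \mathsf{MQ}(t,v)=\top\}$. Moore's bound for this DFA gives the next lemma.

**Lemma 3.** *For distinct states $s,s'$ of a stable TS, we can compute without further queries a word $e$ with $|e|<n$ and a period $v$ from $E$ such that $\mathsf{MQ}(\mathcal T(se),v)\ne\mathsf{MQ}(\mathcal T(s'e),v)$.*

### 4.2 Acceptance marking and counterexample analysis

**Definition 3.** A *probe* for an SCC $K$ of $\mathcal T$ is a lasso $(s,x)$ such that $s\in K$ and the run of $\mathcal T$ on $x^\omega$ from $s$ stays in $K$. Its *sign* is $\mathsf{MQ}(s,x)$. A *conflict* consists of two probes for the same SCC with opposite signs.

The word $x$ need not lead back to $s$. This spares us from replacing a period by one of its powers.

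For each non-trivial SCC, we choose a probe given by a simple cycle and label the SCC with its sign. The other SCCs are labelled $\bot$. This defines the conjecture $\mathcal B$.

Suppose the teacher returns $(u,v)$, and let $t=\mathcal T(uv^{|S|})$. By Lemma 1, $(t,v)$ is a probe for the SCC $K$ that determines the verdict of $\mathcal B$ on $uv^\omega$. If $(uv^{|S|},v)$ is not a witness, this probe has sign $\mathsf{MQ}(u,v)$, which is opposite to the label of $K$. It then conflicts with the probe chosen for $K$.

**Lemma 4.** *With $O(1)$ membership queries, a CEX yields a witness of length $O(n\ell)$ or a conflict whose periods have length at most $\max(n,\ell)$.*

### 4.3 Conflict resolution

We keep a global estimate $k$ of $n$, initially $1$, and work in rounds. Consider a conflict $(s,x),(t,y)$ for an SCC $K$, named so that $|x|\le|y|$. Put

$$d=\min\{\lfloor |y|/2\rfloor,\,2k\},\qquad h=\lceil 2k/(d+1)\rceil .$$

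The round uses $h$ alternations, so long periods are alternated only a few times. Choose words $c,c'$ shorter than $|S|$ with $\mathcal T(ty^kc)=s$ and $\mathcal T(sx^kc')=t$. They exist because both probes stay in $K$. Let

$$u_i=t\,(y^kc\,x^kc')^i\qquad(0\le i<h),$$

so that $\mathcal T(u_i)=t$ and $\mathcal T(u_iy^kc)=s$. The *alternation test* checks whether one of the lassos $(u_i,y)$ and $(u_iy^kc,x)$ is a witness.

If none is, we look for a shorter period. A *candidate* is a triple $(i,j,j')$ with $0\le i<h$ and $0\le j<j'\le d$. It defines

$$w=u_iy^k\,y[0..j],\qquad z=y[j..j'] .$$

Since $h(d+1)\le 2k+d\le4k$, there are at most $2kd\le 4k^2$ candidates. Each is tested with $O(1)$ queries, as follows.

1. If $\mathcal T(w)\ne\mathcal T(wz)$, take $(e,v)$ from Lemma 3 for these two states. The candidate is *good* if $(we,v)$ or $(wze,v)$ is a witness.
2. If $\mathcal T(w)=\mathcal T(wz)$, the candidate is *good* if $\mathsf{MQ}(w,z)=\mathsf{MQ}(t,y)$. In that event, either $(w,z)$ is a witness, or $(\mathcal T(w),z)$ is a probe for $K$ with the sign of $(t,y)$ and with $|z|\le d$.

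We now show that good candidates are plentiful. Assume that $k\ge n$ and that the alternation test finds no witness. By Lemma 1, the run of $\mathcal D$ on $y^\omega$ from $\mathcal D(u_iy^k)$ stays in an SCC $C_i$ with label $\mathsf{MQ}(t,y)$. By the same lemma, $\mathcal D(u_iy^kcx^k)$ lies in an SCC with the opposite label. A run never returns to an SCC it has left, so $C_0,\dots,C_{h-1}$ are distinct.

There are $h(d+1)\ge2k$ words $u_iy^ky[0..j]$ with $i<h$ and $j\le d$, and they reach at most $k$ states of $\mathcal D$. Hence at least $k$ pairs of them reach a common state. The words of such a pair have the same $i$, because the $C_i$ are distinct. So the pair is a candidate with $\mathcal D(w)=\mathcal D(wz)\in C_i$.

Every such candidate is good. In case 1, we have $\mathsf{MQ}(we,v)=\mathsf{MQ}(wze,v)$ but $\mathsf{MQ}(\mathcal T(we),v)\ne\mathsf{MQ}(\mathcal T(wze),v)$, so one of the two lassos is a witness. In case 2, the run of $\mathcal D$ on $wz^\omega$ ends in $C_i$, so $\mathsf{MQ}(w,z)=\mathsf{MQ}(t,y)$. We have proved:

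**Lemma 5.** *If $k\ge n$ and the alternation test finds no witness, then at least $k$ candidates are good.*

**Algorithm 1** (input: a conflict; output: a witness). Repeat the following round.

1. Name the probes so that $|x|\le|y|$. Run the alternation test, and return a witness if it finds one.
2. Iterate until a good candidate is selected:
   - With probability $1/k^2$, or with certainty if $d=0$, test all candidates. If fewer than $k$ are good, double $k$ and start a new round. Otherwise, select a good one.
   - With the remaining probability, test one uniformly random candidate, and select it if it is good.
3. If the selected candidate gives a witness, return it. Otherwise, replace $(t,y)$ by $(\mathcal T(w),z)$.

The *deterministic variant* always tests all candidates in step 2.

**Example 1.** Let $n$ be odd, with states $0,\dots,n-1$, of which the even ones are accepting. Even states advance on $b$, odd states advance on $a$, all other transitions are self-loops, and $n-1$ is a sink. For the one-state TS, $(\varepsilon,a)$ and $(\varepsilon,b^n)$ form a conflict. The routine of [1] resolves it only when $k\ge h\ge(n-1)/2$, with a query of length $\Omega(n^3)$. Algorithm 1 replaces $b^n$ by shorter and shorter powers of $b$, and increases the number of alternations as the period shrinks.

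### 4.4 Correctness and complexity

By Lemma 5, $k$ is doubled only when $k<n$, so $k<2n$ throughout. Every round returns a witness, doubles $k$, or shortens a period. Each failed equivalence query thus adds a state, and the learner succeeds after at most $n$ equivalence queries.

**Length of queries.** Every period comes from a CEX, from a simple cycle, or from a factor of an earlier period. Its length is therefore at most $\max(n,\ell)$.

In each round we have $h\le2k$ and $h|y|\le4k+|y|$. Indeed, either $d=2k$ and $h=1$, or $|y|\le2(d+1)$. It follows that

$$|t\,(y^kcx^kc')^h|\le n+2k(4k+|y|)+4kn=O(n^2+n\ell).$$

The queries and witnesses of the round exceed this by $O(n+\ell)$ at most. Here it matters that Lemma 3 provides a word $e$ shorter than $n$, since appending old experiments would let lengths accumulate. Experiments are no longer than these witnesses or those of Lemma 4. The queries of the TS learner add only $O(n)$ letters to an experiment or a witness.

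**Number of queries.** Rows, stability checks and marking take $O(|\Sigma|n^2)$ queries in total. The binary searches take $O(n\log(n+\ell))$.

For Algorithm 1, call the rounds of one call that share a value of $k$ a *phase*. There are $O(n)$ phases. Within a phase, consider the rounds in which $(t,y)$ has a given sign. Their values of $d$ start at $2k$ or less and at least halve from one such round to the next, and only the last can be $0$. So both $d$ and $h$ sum to $O(k)$ over a phase, and to $O(n^2)$ overall.

The alternation tests therefore cost $O(n^2)$ queries. In the deterministic variant, step 2 costs $O(kd)$ per round and $O(n^3)$ overall.

In the randomised algorithm, an iteration of step 2 costs $O(1)$ queries in expectation. We count the iterations in two groups.

- In a round with at least $k$ good candidates, each iteration selects one with probability at least $1/(2d)$. These rounds contribute $O(n^2)$ iterations in expectation.
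- In any other round, each iteration doubles $k$ with probability at least $1/k^2$. For each value of $k$, there are at most $k^2$ such iterations in expectation over the whole execution. The sum over the powers of two below $2n$ is $O(n^2)$.

All other computation is polynomial, and we arrive at our upper bound.

**Theorem 6.** *Every wDBA language can be learned with at most $n$ equivalence queries, conjectures of at most $n$ states, and membership queries of length $O(n^2+n\ell)$. These bounds hold on every execution. The expected number of membership queries is $O(|\Sigma|n^2+n\log\ell)$, and the expected time is polynomial. The deterministic variant runs in polynomial time with $O(|\Sigma|n^2+n^3+n\log\ell)$ membership queries.*

A concise teacher has $\ell\le4n$, so all queries then have size $O(n^2)$. The expected total number of queried letters is $O(|\Sigma|n^4)$, where the analysis of [1] gives $O(|\Sigma|n^5)$.

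## 5 Lower bounds

In this section, $n$ is an upper bound on $|\mathcal D|$, and the learner may know it. We first describe the argument common to all three bounds.

We draw the target at random. We also define an *ideal teacher*, which ignores the random parameters and never says "yes". The real teacher gives the ideal answer whenever that answer is correct. Otherwise it answers correctly, using a shortest CEX if one is needed.

Fix the coins of the learner. Its dialogue with the ideal teacher is then a fixed sequence of queries, which we cut off before the first query that exceeds the permitted size. The real dialogue agrees with it until an ideal answer is wrong. Suppose each ideal answer to a permitted query is wrong with probability at most $\eta$. Then

$$\Pr[\text{the learner succeeds within } R \text{ queries, all of them permitted}]\le R\eta. \tag{1}$$

By averaging, some fixed target satisfies (1) over the coins of the learner alone.

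### 5.1 The delay automaton

We need an automaton that is crossed by many copies of a long word, spends $O(1)$ states per copy, and hides its shortcuts.

Fix integers $m\ge1$ and $1\le\lambda\le M$, with $M$ large. Put

$$y=a^\lambda b,\qquad r=\lceil2\ln M\rceil,$$

and let $\Pi$ be the set of primes in $(2r,4r]$. By the prime number theorem, $|\Pi|\ge r/\ln r$. A non-zero integer of absolute value at most $M$ has at most $\ln M/\ln r\le|\Pi|/2$ divisors in $\Pi$.

The automaton has $m$ *stages*. Independently for each stage $i$, choose $p_i\in\Pi$ and then $\alpha_i\in\{1,\dots,p_i-1\}$ uniformly. The states of stage $i$ are the pairs $(i,j)$ with $0\le j<p_i$. The initial state is $(1,0)$, and there is one further state $(m+1,0)$, the *exit*. With $j'=(j-\lambda\alpha_i)\bmod p_i$, the transitions are

$$\delta((i,j),a)=(i,(j+\alpha_i)\bmod p_i),\qquad
\delta((i,j),b)=\begin{cases}(i,j'+1)&\text{if } j'<r-1,\\ (i+1,0)&\text{if } j'=r-1,\\ (1,0)&\text{if } j'\ge r.\end{cases}$$

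The last case is a *reset*. There are at most $4rm$ states besides the exit.

Call $(i,j)$ *aligned* if $j<r$. Every $b$ leads to an aligned state, and the exit is entered only on $b$. The word $y$ takes each aligned state before the exit to the lexicographically next one. So some power of $y$ leads from any aligned state to the exit, and $y^r$ traverses exactly one stage.

A finite or infinite word *crosses with $d$ deviations* if its run from $(1,0)$ reaches the exit without a reset, and exactly $d$ stages are traversed by a factor other than $y^r$.

We show that deviations are unlikely to survive. Fix a word $w$ without a factor $a^{M+1}b$. Let $X_i=(4/3)^d$ if the run on $w$ completes the first $i$ stages without a reset and with $d$ deviations, and let $X_i=0$ if it does not complete them without a reset. Thus $X_0=1$.

Condition on the parameters of the stages before $i$, and suppose that $X_{i-1}>0$. The suffix $w'$ that is unread on entering stage $i$ is then determined. There are three cases.

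- If $w'$ starts with $y^r$, then $X_i=X_{i-1}$.
- If $w'$ is $y^j$ with $j<r$, followed by a word without $b$, then $X_i=0$.
- Otherwise, $w'$ starts with $y^ja^eb$, where $j<r$, $e\ne\lambda$ and $e\le M$. At the last $b$ of this prefix, $j'\equiv j+(e-\lambda)\alpha_i\pmod{p_i}$. With probability at least $1/2$, $p_i$ does not divide $e-\lambda$. Then $j'$ is uniform on the $p_i-1\ge2r$ residues other than $j$, of which only $r-1$ are below $r$. So a reset occurs with probability at least $1/4$, and otherwise $X_i\le\frac43X_{i-1}$.

In each case, the conditional expectation of $X_i$ is at most $X_{i-1}$. Hence $\mathbb E[X_m]\le1$, and Markov's inequality gives part (a) below.

If a finite word $u$ reaches the exit, then its suffix after the last preceding reset crosses. If $|u|\le mr|y|/2$, at most $m/2$ stages can be traversed by $y^r$. A union bound over the non-empty suffixes gives part (b).

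**Lemma 7.**

*(a) A word without a factor $a^{M+1}b$ crosses with at least $d$ deviations with probability at most $(3/4)^d$.*

*(b) The run on a word of length at most $\min\{M,\,mr|y|/2\}$ reaches the exit with probability at most $M(3/4)^{m/2}$.*

### 5.2 Concise teachers

Take $\lambda=\lfloor n/2\rfloor-2$, $M=n^2$ and $m=\lfloor n/(8r)\rfloor$. At the exit, attach an accepting cycle that reads $y$. All other transitions from this cycle lead to a rejecting sink, and all stages are rejecting. The result is a wDBA with at most $4rm+\lambda+2\le n$ states. Its language $L$ is contained in

$$P=\{a,b\}^*\,y^\omega .$$

Since $\emptyset\ne L\subseteq P$, the minimal wDBA has a simple accepting cycle, and its length is a multiple of $|y|$. Thus $|\mathcal D|>\lambda$.

The ideal teacher pretends that the target is $P$. To see when this is correct, let $uv^\omega\in P$. Then $v^\omega$ is a suffix of $y^\omega$, so $v^\omega=a^eb\,y^\omega$ for some $e$. If the run on $u$ does not reach the exit, then $ua^eb$ leads to an aligned state, possibly the exit, from which $y^\omega$ is accepted. So $L$ and $P$ can differ on $(u,v)$ only if the run on the finite prefix $u$ reaches the exit.

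We have $mr|y|/2=(1-o(1))\,n^2/32$. For large $n$, Lemma 7(b) therefore shows that $L$ and $P$ differ on a fixed lasso with $|u|\le n^2/40$ with probability at most

$$\eta=n^2(3/4)^{m/2}=2^{-\Omega(n/\log n)}.$$

It remains to answer equivalence queries. Given $\mathcal B$, choose $u$ with $|u|<|\mathcal B|$ that leads into a bottom SCC of $\mathcal B$. As $\mathcal B$ is weak, it gives the same verdict on $ua^\omega\notin P$ and on $uy^\omega\in P$. The ideal teacher returns the one of $(u,a)$ and $(u,y)$ on which $\mathcal B$ disagrees with $P$. For $|\mathcal B|\le n^2/40$, this answer is wrong with probability at most $\eta$. Its length is at most $|\mathcal B|+\lambda$, so by Lemma 2 the real teacher is concise.

Inequality (1) now gives our main lower bound.

**Theorem 8.** *There is a $\gamma>0$ such that the following holds for all large $n$ and every randomised learner. There are a wDBA over $\{a,b\}$ with at most $n$ states and a concise teacher for it such that the learner has probability at most $2^{-\gamma n/\log n}$ of succeeding within $2^{\gamma n/\log n}$ queries that all have size at most $n^2/40$.*

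Together with Theorem 6, this shows that the optimal query size for efficient learners is $\Theta(n^2)$. In particular, an efficient learner whose conjectures have $O(n)$ states receives only CEXs of length $O(n)$, and must still ask a membership query of length $\Omega(n^2)$.

Learners based on observation tables or classification trees conjecture a single state until the answers show $uw\in L$ and $u'w\notin L$ for some $u,u',w$. For them, Theorem 8 holds even with a teacher that always returns a *shortest* CEX. Indeed, membership in $P$ ignores finite prefixes, so all their conjectures in the ideal dialogue have one state. The CEXs $(\varepsilon,a)$ and $(\varepsilon,y)$ are shortest for these conjectures.

### 5.3 Long counterexamples

We next consider the term $n\ell$. Let $4n\le\ell\le2^{n^{1/3}}$ and $N=\gamma n\ell/\ln\ell$, for a constant $0<\gamma\le1$. Take $\lambda=\lfloor\ell/2\rfloor$, $M=n\ell$ and $m=\lfloor(n-1)/(4r)\rfloor$. For large $n$, we have $mr\ge n/5$ and $r|y|\le r\ell\le N\le M$.

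This time the exit is an accepting sink, and all stages are rejecting. So $L$ is a reachability language that contains $P$. We use the same ideal teacher. For conjectures with at most $\ell/4$ states, both its CEXs and the shortest CEXs have length at most $\ell$.

Let $(u,v)$ have length at most $N$, with $uv^\omega\notin P$. Every power of $y$ occurring in $uv^\omega$ is shorter than $N+|y|$. Otherwise, $|v|+|y|$ of its letters would lie in $v^\omega$. Then $v^\omega[i]=v^\omega[i+|y|]$ would hold for $|v|$ consecutive positions $i$, and hence for all $i$, putting $uv^\omega$ in $P$.

Consequently, at most $2N/(r|y|)$ consecutive stages can be traversed by $y^r$. If a suffix of $uv^\omega$ crosses with $d$ deviations, then $m\le(d+1)\cdot3N/(r|y|)$. This gives

$$d+1\ge\frac{n\ell}{30N}=\frac{\ln\ell}{30\gamma}.$$

The word $uv^\omega$ has at most $N\le\ell^2$ distinct suffixes, and none contains $a^{M+1}b$. By Lemma 7(a), it belongs to $L$ with probability at most $\frac43\ell^2(3/4)^{\ln\ell/(30\gamma)}$. For any constant $C$, this is below $\ell^{-C-1}$ when $\gamma$ is small enough. Applying (1), we obtain:

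**Theorem 9.** *For every $C$ there is a $\gamma>0$ such that the following holds for all large $n$, all $4n\le\ell\le2^{n^{1/3}}$, and every randomised learner whose conjectures have at most $\ell/4$ states. There are a reachability language over $\{a,b\}$ with at most $n$ states and a teacher with CEXs of length at most $\ell$ such that the learner has probability at most $1/\ell$ of succeeding within $\ell^C$ queries using only membership queries of length at most $\gamma n\ell/\ln\ell$.*

### 5.4 Large conjectures

Theorem 8 leaves open whether large conjectures can replace long membership queries. For polynomial-time learners, we show that they help very little. As usual, such a learner has, at every moment, used time polynomial in $n$ and the longest CEX received so far.

We assume a family of pseudorandom functions $f:\{0,1\}^\kappa\to\{0,1\}$ with branching programs of size $\kappa^{O(1)}$. Pseudorandom means that no polynomial-time oracle algorithm distinguishes a random member from a uniformly random function with non-negligible advantage. Naor and Reingold [15] construct pseudorandom functions in $\mathsf{TC}^0$, and hence with such programs, under the decisional Diffie–Hellman assumption.

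Fix $0<\epsilon<1$. Let $n=\kappa^C$ for a sufficiently large integer constant $C\ge3/\epsilon$, and put

$$N=n^{2-\epsilon},\quad \lambda=\lfloor n/5\rfloor,\quad M=n^2,\quad m=\lfloor n/(20r)\rfloor,\quad t=\lfloor n/(40\kappa)\rfloor .$$

A *frame* is a word $y_z=za^\lambda b$ with $z\in\{0,1\}^\kappa$. The target passes through four parts.

1. The first part is the delay automaton, with self-loops on $0$ and $1$ in all stages.
2. The second reads $t+1$ frames. For $i=1,\dots,t$, it checks that frames $i$ and $i+1$ agree in bit $\pi_i$, where the $\pi_i$ are independent and uniform among the $\kappa$ positions.
3. The third evaluates the branching program of $f$, reading a new frame at each node, and checks that the result is $1$.
4. The fourth is an accepting SCC with $\kappa+\lambda+1$ states, which checks forever that the input consists of frames.

Parts 2 and 3 read a frame by counting $\kappa$ bits, looping on $a$, and leaving on $b$. They store at most two bits, so they need at most $4(\kappa+1)$ states per frame or node. Failed checks and unexpected letters lead to a rejecting sink, and only part 4 is accepting. This is a wDBA with at most $n$ states.

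For all values of the parameters, the target accepts $y_z^\omega$ iff $f(z)=1$. We discard the negligibly likely case that $f$ is identically $0$. Then $\mathcal D$ has an accepting cycle, and so $|\mathcal D|\ge|y_z|$.

**Membership queries.** The ideal teacher knows $f$, but not the $p_i$, $\alpha_i$ or $\pi_i$. It answers according to

$$P_f=\bigcup_{f(z)=1}\Sigma^*y_z^\omega .$$

Fix $f$ and a lasso $(u,v)$ of length at most $N$. If no suffix of $uv^\omega$ is a sequence of frames, the word is in neither $L$ nor $P_f$. Otherwise, the part of $v^\omega$ after its first $b$ is a sequence of frames that repeats every $g\le N/\lambda$ frames. By Lemma 7(b), applied to the projection of $u$ on $\{a,b\}$, the run on $u$ reaches the exit with negligible probability. If it does not, part 2 starts at a frame boundary of this sequence.

If all frames of the sequence equal $y_z$, the verdict is $f(z)$, as in $P_f$. If they are not all equal, then $uv^\omega\notin P_f$, and at least $\lfloor t/g\rfloor=\Omega(n^\epsilon/\kappa)=\Omega(\kappa^2)$ comparisons involve different frames. Each of these independently detects the difference with probability at least $1/\kappa$. The word is then accepted with probability $e^{-\Omega(\kappa)}$. So every ideal answer is wrong with negligible probability.

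**Equivalence queries.** The ideal teacher draws $\kappa$ random strings $z$. It returns $(\varepsilon,y_z)$ for the first $z$ such that the verdict of the conjecture on $y_z^\omega$ differs from $f(z)$. This CEX is always correct and has length at most $|\mathcal D|\le n$. If there is no such $z$, the ideal teacher *gives up*, and the real teacher answers correctly as before.

Cut off the ideal dialogue when the learner asks a membership query longer than $N$ or exceeds its time bound for CEXs of length $n$. The dialogue can then be simulated in polynomial time with an oracle for $f$.

If $f$ is uniformly random, then, except with negligible probability, the strings drawn are distinct and $f$ has not yet been evaluated on them. In that case the teacher gives up with probability $2^{-\kappa}$ per query. By pseudorandomness, it also gives up with negligible probability when $f$ is drawn from our family.

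Success requires a wrong ideal answer or the ideal teacher giving up. The union bound behind (1) shows that this has negligible probability. Fixing $f$, the parameters and the coins of the teacher by averaging, we conclude:

**Theorem 10.** *Assume that there are pseudorandom functions with polynomial-size branching programs. Let $\epsilon>0$, and consider any randomised polynomial-time learner. For infinitely many $n$, there are a wDBA over four letters with at most $n$ states and a concise teacher for it such that the learner has probability $n^{-\omega(1)}$ of succeeding using only membership queries of length at most $n^{2-\epsilon}$.*

## 6 Conclusion

Weak automata share the known query counts of DFAs and, like DFAs, have CEXs of linear length. The size of the queries separates the two: with a concise teacher, $O(n)$ suffices for DFAs, while $\Theta(n^2)$ is necessary and sufficient for learning wDBAs efficiently. Pumping a loop linearly often is unavoidable, but alternating between two pumped loops costs only a further constant factor.

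Two gaps remain. For long CEXs, Theorems 6 and 9 differ by a factor $\log\ell$. We also do not know whether a deterministic learner can attain the optimal length without the additional $O(n^3)$ membership queries. Our results concern the worst case, and we have not evaluated the algorithm experimentally.
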